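\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\BR{{\mathbb R}}
\def\BH{{\mathbb H}}
\def\BZ{{\mathbb Z}}
\def\cT{{\mathcal T}}
\def\cB{{\mathcal B}}
\def\cL{{\mathcal L}}
\def\eps{\varepsilon}
\def\rme{{\mathrm e}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eff}{eff}

\begin{document}
\title{Lower bounds for change point detection by the method of moments in location-scale families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The change point test of Negri and Nishiyama is studied in a location-scale family with finite Fisher information, with location in $(-1,1)$ and scale in $(0,1)$. It is proved that some fixed pair of square integrable moment functions makes the test consistent against every detectable sequence of changes if and only if the family has a finite fourth moment. No smoothness of the functions is assumed. For the Student family with $\nu$ degrees of freedom, the least number of functions with this property is shown to be two if $\nu>4$, three if $2<\nu\le4$, and between $\max\{3,[1/\nu]+1\}$ and $[1/\nu]+5$ if $\nu\le2$.
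\end{abstract}

\section{Introduction}

Deciding whether the law of a sequence of observations has changed is a classical problem, see Page \cite{Page} and Cs\"org\H{o} and Horv\'ath \cite{CH}. In a parametric model one may use the partial sums of the scores, as in Horv\'ath and Parzen \cite{HP}. Negri and Nishiyama \cite{NN} replaced the scores by a fixed vector $\psi$ of moment functions, with one component for each parameter. Their moment estimator $\hat\theta_n$ solves $E_\theta\psi=\bar\psi_n$, where $\bar\psi_n$ is the sample mean of $\psi(X_1),\ldots,\psi(X_n)$. Their statistic is therefore $\cT_n=\sup_{u\in[0,1]}\cT_n(u)$, where
\begin{equation}\label{stat}
\cT_n(u)=n\,\BZ_n(u)^\top\widehat\Sigma_n^{-1}\BZ_n(u),\qquad
\BZ_n(u)=\frac1n\sum_{i=1}^{[un]}(\psi(X_i)-\bar\psi_n),
\end{equation}
and $\widehat\Sigma_n$ is the sample covariance matrix, with divisor $n$. They obtain the null limit of $\cT_n$. They also prove the consistency of the test, and of $\hat u_n=\arg\max\cT_n(u)$, for each fixed change that alters $E_\theta\psi$.

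These results require $E_\theta\|\psi\|^2<\infty$. For the pair $\psi(x)=(x,x^2)^\top$ used in \cite{NN}, this is a fourth moment condition. Since $\psi$ is arbitrary, the condition seems easy to remove by taking bounded or slowly growing functions. The purpose of this paper is to show that this always has a price.

Let us consider observations distributed as $\mu+\sigma\eps$, with finite Fisher information and $(\mu,\sigma)\in(-1,1)\times(0,1)$. This parameter set is bounded, open and convex, as required in \cite{NN}. We call a square integrable $\psi$ \emph{universal} if $\cT_n\to\infty$ in probability along every sequence of changes, at a fixed fraction of the sample, that some test can detect consistently. The main result, Theorem \ref{main}, is that
\[
\text{a universal pair of moment functions exists}\iff E\eps^4<\infty .
\]
So no pair of measurable functions succeeds where $(x,x^2)$ fails. If $E\eps^4=\infty$, every pair either leaves $\cT_n$ bounded in probability under some fixed change, or has power tending to the level along some detectable sequence.

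For smooth functions one may guess this from Taylor's formula, since at small scales they behave like $x$ and $x^2$. But the same guess would apply to any number of functions, and for rough functions it is false. Indeed \eqref{stat} makes sense with any number of components. Let $m(\nu)$ be the least number of components of a universal $\psi$ in the Student family. Theorem \ref{student} gives $m(\nu)=3$ for $2<\nu\le4$, and $m(\nu)=1/\nu+O(1)$ for smaller $\nu$. The obstruction for pairs is geometric: uniform efficiency forces the mean vectors of a rescaled limit of $\psi$ to fill a convex set, with the values of that limit on its boundary.

Let us recall the closest earlier work. Fisher \cite{Fisher} showed that power moments lose efficiency in heavy-tailed Pearson families. Full efficiency of fixed moments is tied to exponential families, whose location and scale versions were classified by Ferguson \cite{Ferguson}. Theorem \ref{rigid} below concerns the much weaker requirement that the efficiency stay away from zero. Trigonometric moments were studied by Feuerverger and McDunnough \cite{FM}, and damped power moments by Labouriau \cite{Lab}. D\"urre and Fried \cite{DF} use bounded functions in a statistic like \eqref{stat}, after standardizing the data by robust estimators. Their functions thus depend on the data, and our lower bounds do not apply to them. Minimax bounds for changes in a mean or in prescribed moments are given by Li \emph{et al.}\ \cite{Li} and Luo \emph{et al.}\ \cite{Luo}. Those bounds hold for all procedures. Ours concern changes that can be detected, and they hold for all choices of $\psi$.

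The paper proceeds as follows. Section \ref{not} fixes the notation. Section \ref{mme} proves the lower bound for the moment estimator, and Section \ref{cp} transfers it to the change point problem. Section \ref{ex} treats the Student family.

\section{Notation}\label{not}

Throughout, $\eps$ has an absolutely continuous density $f$ with
\[
\int_{\{f>0\}}(1+z^2)\frac{f'(z)^2}{f(z)}\,dz<\infty .
\]
In particular $f$ is bounded. For $\theta=(\mu,\sigma)\in\BH=\BR\times(0,\infty)$, let $P_\theta$ be the law of $\mu+\sigma\eps$ and $p_\theta$ its density. Put
\[
\ell(z)=-\Big(\frac{f'(z)}{f(z)},\,1+\frac{zf'(z)}{f(z)}\Big)^\top,\quad
\ell_\theta(x)=\ell\Big(\frac{x-\mu}\sigma\Big),\quad J=E\,\ell(\eps)\ell(\eps)^\top .
\]
It is standard that $J$ is invertible and that $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2(\BR)$, with derivative $\ell_\theta\sqrt{p_\theta}/(2\sigma)$.

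Let $\rho$ be the hyperbolic distance on $\BH$, with line element $\|d\theta\|/\sigma$. It is invariant under increasing affine changes of the data. The word ``ball'' means an open ball $\cB(\theta,r)$ for this distance. We write $\rho_1=\min(1,\rho)$. By invariance, the Hellinger distance between $P_\theta$ and $P_{\theta'}$ is of exact order $\rho_1(\theta,\theta')$. For $\sigma'\le\sigma$ we have
\begin{equation}\label{rho}
\rho_1(\theta,\theta')\asymp\min\Big\{1,\frac{|\mu-\mu'|+\sigma-\sigma'}{\sigma}\Big\}.
\end{equation}
Every rectangle $(a,b)\times(0,\sigma_0)$ contains balls of all radii.

Norms are Euclidean, $[x]$ is the integer part, and $\preceq$ is the order of symmetric matrices. If $\widehat\Sigma_n$ is singular, its Moore--Penrose inverse is used in \eqref{stat}. The letters $c,C$ denote positive constants that may change from line to line.

\section{Method of moments estimator}\label{mme}

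A Borel function $\psi:\BR\to\BR^m$ is \emph{admissible} on $U\subset\BH$ if, for every $\theta\in U$, $E_\theta\|\psi\|^2<\infty$ and the covariance matrix $\Sigma(\theta)$ of $\psi$ is invertible. Let
\[
e(\theta)=E_\theta\psi,\qquad A(\theta)=E_\theta[\psi\ell_\theta^\top],\qquad
\eff_\psi(\theta)=\min_{h\ne0}\frac{h^\top A(\theta)^\top\Sigma(\theta)^{-1}A(\theta)h}{h^\top Jh}.
\]
The last quantity is the asymptotic efficiency of the moment estimator in its worst direction. In the rest of this section $m=2$.

\begin{definition}
Let $\gamma>0$. An admissible pair $\psi$ is $\gamma$-regular on $U$ if $e$ is one-to-one on $U$ and $A(\theta)A(\theta)^\top\succeq\gamma\Sigma(\theta)$ for all $\theta\in U$.
\end{definition}

Since $A$ is square, the inequality is equivalent to $A^\top\Sigma^{-1}A\succeq\gamma I$. It therefore follows from a positive lower bound on $\eff_\psi$. Regularity is preserved by invertible affine maps of $\psi$, and by increasing affine changes of $x$ with the corresponding change of $U$. In this section all constants depend only on $f$ and $\gamma$, and $g$ denotes a function $v^\top\psi$ with $v\ne0$.

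\begin{lemma}\label{depth}
There is $\delta>0$ such that, if $\psi$ is $\gamma$-regular on $U$, then for every $\theta\in U$ and every $g$,
\[
P_\theta(g\ge E_\theta g+\delta\sd_\theta g)\ge\delta .
\]
\end{lemma}
\begin{proof}
Let $Y=(g-E_\theta g)/\sd_\theta g$, so that $\|E_\theta Y\ell_\theta\|\ge\sqrt\gamma$. Choose $K$ with $E[\|\ell(\eps)\|^2;\|\ell(\eps)\|>K]\le\gamma/4$. Then $\sqrt\gamma\le KE_\theta|Y|+\sqrt\gamma/2$, so $E_\theta Y^+\ge2\eta$ with $\eta=\sqrt\gamma/(8K)$. Since $E_\theta Y^+\le\eta+P_\theta(Y\ge\eta)^{1/2}$, we can take $\delta=\eta^2$.
\end{proof}

\begin{lemma}\label{dist}
Let $\psi$ be $\gamma$-regular on $U$, where $U$ is a ball or $\BH$.
\begin{enumerate}
\item[(a)] $E_{\theta'}(g-E_\theta g)^2\le C\rme^{C\rho(\theta,\theta')}\Var_\theta g$ for $\theta,\theta'\in U$.
\item[(b)] The map $e$ is a diffeomorphism onto an open set, and $\dot e=A/\sigma$.
\item[(c)] If $\cB(\theta,2)\subset U$ and $0<r\le1$, then $e(\cB(\theta,r))$ contains all points $e(\theta)+\Sigma(\theta)^{1/2}w$ with $\|w\|\le cr$.
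\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\rho(\theta,\theta')$ is below a suitable constant, the total variation distance is at most $\delta/2$. Apply Lemma \ref{depth} to $\pm g$. Under $P_{\theta'}$, each of the two events $\pm(g-E_\theta g)\ge\delta\sd_\theta g$ has probability at least $\delta/2$. Hence
\[
\Var_{\theta'}g\ge\frac\delta2\big(|E_{\theta'}g-E_\theta g|+\delta\sd_\theta g\big)^2 .
\]
Exchange $\theta$ and $\theta'$, and iterate along a geodesic.

(b) By (a), $\psi\sqrt{p_\theta}$ is locally bounded in $L^2$. It is then weakly continuous in $\theta$, as one sees by testing against functions supported where $\psi$ is bounded. The identity
\[
e(\theta')-e(\theta)=\int\psi\,(\sqrt{p_{\theta'}}+\sqrt{p_\theta})(\sqrt{p_{\theta'}}-\sqrt{p_\theta})\,dx
\]
shows that $e$ is $C^1$ with derivative $A/\sigma$. This matrix is invertible, and $e$ is one-to-one.

(c) Lift the segment $t\mapsto e(\theta)+t\Sigma(\theta)^{1/2}w$ to a path $\theta_t$ starting at $\theta$. Its hyperbolic speed is $\|A(\theta_t)^{-1}\Sigma(\theta)^{1/2}w\|$. By regularity and (a), this is at most $C\|w\|$ while $\theta_t\in\cB(\theta,1)$. If $C\|w\|<r$, the lift continues up to $t=1$ inside $\cB(\theta,r)$.
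\end{proof}

\begin{lemma}\label{limit}
If $\gamma$-regular pairs exist on balls of arbitrarily large radius, then one exists on $\BH$.
\end{lemma}
\begin{proof}
Let $o=(0,1)$. By invariance there are $\gamma$-regular pairs $\psi_j$ on $\cB(o,j)$ with $e_j(o)=0$ and $\Sigma_j(o)=I$. Fix $\theta$. By Lemma \ref{dist}(a), as $j\to\infty$, $E_\theta\|\psi_j\|^2$ stays bounded and the least eigenvalue $\lambda_j(\theta)$ of $\Sigma_j(\theta)$ stays away from zero.

On any compact interval some $p_\theta$ is bounded below. So a subsequence of $\psi_j$ converges weakly in $L^2_{\rm loc}(\BR)$ to some $\psi$. Since $p_\theta$ is bounded, $\psi_j\sqrt{p_\theta}\to\psi\sqrt{p_\theta}$ weakly in $L^2$ for every $\theta$. Hence $e_j\to e$, $A_j\to A$ and $v^\top\Sigma v\le\liminf v^\top\Sigma_jv$ pointwise. It follows that $A$ is invertible and $AA^\top\succeq\gamma\Sigma$. By the Cauchy--Schwarz inequality $AA^\top\preceq C\Sigma$, so $\Sigma$ is invertible too. Finally, Lemma \ref{dist}(c) and the injectivity of $e_j$ give
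\[
\|e_j(\theta')-e_j(\theta)\|\ge c\,\rho_1(\theta,\theta')\lambda_j(\theta)^{1/2}
\]
for large $j$. Thus $e$ is one-to-one.
\end{proof}

In the next three lemmas $\psi$ is $\gamma$-regular on $\BH$. It is locally integrable, and we denote by $\cL$ its set of Lebesgue points. For $x\in\cL$ we have $\psi(x+\sigma\eps)\to\psi(x)$ in probability as $\sigma\to0$, because $f$ is bounded. By Lemma \ref{depth}, each component of $\psi$ lies on either side of its mean with probability at least $\delta$. Therefore
\begin{equation}\label{bdry}
\lim_{\sigma\to0}e(x,\sigma)=\psi(x),\qquad x\in\cL .
\end{equation}

\begin{lemma}\label{convex}
The set $\Omega=e(\BH)$ is convex.
\end{lemma}
\begin{proof}
The map $e$ is a homeomorphism onto the open set $\Omega$. So if $\theta$ leaves every compact subset of $\BH$, no limit point of $e(\theta)$ is in $\Omega$. In particular $\psi(x)\notin\Omega$ for $x\in\cL$.

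Suppose that $\Omega$ is not convex. Since it is polygonally connected, there is a triangle with two sides in $\Omega$ and the third side not contained in $\Omega$. Choose affine coordinates in which the two sides join $(0,1)$ to $(\pm1,0)$. Prolong them inside $\Omega$ to a level $y^{(2)}=-\eta<0$. Maximize $y^{(2)}+\kappa(y^{(1)})^2$ over the points of the enlarged closed triangle that are not in $\Omega$, where $0<\kappa<\eta/(1+\eta)^2$. The maximum is nonnegative, so it is attained at an interior point $y_0$. Put $v=(2\kappa y_0^{(1)},1)^\top$. For a small disc $D$ centred at $y_0$, maximality gives
\begin{equation}\label{dent}
y\in D,\quad y\ne y_0,\quad v^\top(y-y_0)\ge0\quad\Longrightarrow\quad y\in\Omega .
\end{equation}

Let $\theta_t=e^{-1}(y_0+tv)$. As $t\downarrow0$, this point leaves every compact set. By Lemma \ref{depth}, $v^\top(\psi-y_0)>0$ with $P_{\theta_t}$-probability at least $\delta$. On this event $\psi\notin D$ almost surely, by \eqref{dent}. So the largest eigenvalue of $\Sigma(\theta_t)$ stays away from zero. By Lemma \ref{dist}(c) there are vectors $w_t$ of a fixed positive length, less than the radius of $D$, with
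\[
y_0+tv\pm w_t\in e(\cB(\theta_t,1)).
\]
The balls $\cB(\theta_t,1)$ also leave every compact set. Hence, for a limit point $w$ of $w_t$, neither $y_0+w$ nor $y_0-w$ is in $\Omega$. This contradicts \eqref{dent}.
\end{proof}

\begin{lemma}\label{signs}
No function $g-b$, with $b\in\BR$, has strictly alternating signs at four points $x_1<x_2<x_3<x_4$ of $\cL$.
\end{lemma}
\begin{proof}
The sets $\{\theta:E_\theta g>b\}$ and $\{\theta:E_\theta g<b\}$ are disjoint, and they are path connected by Lemma \ref{convex}. Suppose that the signs alternate. By \eqref{bdry}, one set contains short vertical segments ending at $(x_1,0)$ and $(x_3,0)$, and the other contains such segments ending at $(x_2,0)$ and $(x_4,0)$. We obtain two disjoint paths in the half-plane with interlaced end points. This contradicts the Jordan curve theorem.
\end{proof}

Let $y_\theta(x)=\Sigma(\theta)^{-1/2}(\psi(x)-e(\theta))$. The next lemma shows that, on average, $y_\theta$ grows at least quadratically. The counting of lengths and angles in its proof is classical for convex curves, see Jarn\'{\i}k \cite{Jarnik}.

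\begin{lemma}\label{growth}
There are $c_1,\sigma_1>0$ such that, for $\sigma\le\sigma_1$ and either sign,
\[
\int_0^1\|y_{(\mu,\sigma)}(\mu\pm1)\|^2\,d\mu\ge c_1\sigma^{-4}.
\]
\end{lemma}
\begin{proof}
We treat the sign $+$, the other case being its mirror image. We may assume $e(o)=0$ and $\Sigma(o)=I$. Fix $K$ with $P(|\eps|>K)\le\delta/4$ and $2/K^2\le\delta/4$, and let $K\sigma<1/4$. In this proof $g=v^\top\psi$ with $\|v\|=1$.

Apply Lemmas \ref{depth} and \ref{dist}(a) at the scale $1/(4K)$. They show that every interval of length $1/2$ in $[-2,3]$ contains two points of $\cL$ at which the values of $g$ differ by at least a constant $c_2$. Lemma \ref{dist}(a) also gives $\int_{-1}^2\|\psi\|^2dx\le C$. Hence there are a constant $R$ and a set $M\subset[0,1]$ of measure at least $3/4$ such that
\[
P(|\eps|\le K,\ \|\psi(\mu+\sigma\eps)\|>R)\le\delta/4,\qquad\mu\in M.
\]

\emph{Step 1: a triangle for each $\mu\in M$.} Let $\theta=(\mu,\sigma)$. Let $S$ be the set of $x\in\cL$ with $|x-\mu|\le K\sigma$, $\|\psi(x)\|\le R$ and $\|y_\theta(x)\|\le K$. Then $P_\theta(S)\ge1-3\delta/4$. By Lemma \ref{depth}, the projection of $y_\theta(S)$ on any direction contains two points at least $2\delta$ apart. Choose two points of $y_\theta(S)$ at least $2\delta$ apart, and a third at distance at least $\delta$ from their line. The resulting triangle has area at least $\delta^2$ and sides at most $2K$, so its width is at least $\delta^2/K$. Thus there are $x_1<x_2<x_3$ in $S$ such that, for every $g$,
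\begin{equation}\label{fat}
\sd_\theta g\le C\max_{i,j}|g(x_i)-g(x_j)| .
\end{equation}

Let $l=\|\psi(x_1)-\psi(x_2)\|+\|\psi(x_3)-\psi(x_2)\|$. The unit vectors $v$ for which $g(x_2)>\max\{g(x_1),g(x_3)\}$ form an open arc $\mathcal V$, of length $\kappa>0$. One end of the arc is orthogonal to $\psi(x_1)-\psi(x_2)$ and the other to $\psi(x_3)-\psi(x_2)$. So, for $v\in\mathcal V$,
\begin{equation}\label{peak}
\sd_\theta g\le Cl\kappa,\qquad g(x)<g(x_2)\quad\text{for all }x\in\cL\setminus[x_1,x_3].
\end{equation}
The first claim follows from \eqref{fat}. The second follows from Lemma \ref{signs} with $b$ just below $g(x_2)$.

\emph{Step 2: the value at $\mu+1$.} Let $v\in\mathcal V$ and suppose $\mu+1\in\cL$. By \eqref{peak} and the definition of $c_2$, there are points $x'\in[\mu+\frac14,\mu+\frac34]$ and $x''\in[\mu+\frac54,\mu+\frac74]$ of $\cL$ at which $g\le g(x_2)-c_2$. Lemma \ref{signs}, applied to $x_2<x'<\mu+1<x''$, forces $g(\mu+1)\le g(x_2)-c_2$. Hence
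\begin{equation}\label{far}
\|y_\theta(\mu+1)\|\ge\frac{c_2}{\sd_\theta g}-K\ge\frac{c}{l\kappa}-K .
\end{equation}

\emph{Step 3: $l\kappa$ is usually $O(\sigma^2)$.} Take points $\mu_i\in M$ more than $2K\sigma$ apart, so that their triples lie in disjoint intervals. By \eqref{peak} their arcs are disjoint, and $\sum\kappa_i\le2\pi$. Now let $g$ be a component of $\psi$. By Lemma \ref{signs}, a level $b$ lies strictly between $g(x_1)$ and $g(x_2)$ for at most two of the triples. The same holds for $x_2$ and $x_3$. Integrating over $|b|\le R$ gives $\sum l_i\le16R$. Therefore
\[
\sum(l_i\kappa_i)^{1/2}\le(32\pi R)^{1/2}.
\]
Apply this to a maximal separated subset of $\{\mu\in M:l\kappa>L^2\sigma^2\}$. That set is then covered by intervals of total length at most $4K(32\pi R)^{1/2}/L$, which is less than $1/4$ for a large constant $L$. So, on a set of measure at least $1/2$, \eqref{far} gives $\|y_\theta(\mu+1)\|\ge c\sigma^{-2}-K$.
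\end{proof}

\begin{theorem}\label{rigid}
Suppose that $E\eps^4=\infty$. For every $\eta>0$ there is a radius $R$ with the following property. If a pair $\psi$ is admissible on a ball of radius $R$ and $e$ is one-to-one there, then $\eff_\psi(\theta)<\eta$ at some point of the ball.
\end{theorem}
\begin{proof}
Otherwise Lemma \ref{limit} gives a $\gamma$-regular pair $\psi$ on $\BH$, for some $\gamma>0$. Let $1/\sigma_1\le|z|\le1/\sigma$. Apply Lemma \ref{growth}, at the scale $1/|z|$, to $x\mapsto\psi(\mu_0+|z|\sigma x)$. It shows that the average of $\|y_{(\mu,\sigma)}(\mu+\sigma z)\|^2$ over $\mu\in[\mu_0,\mu_0+|z|\sigma]$ is at least $c_1z^4$, for every $\mu_0$. Non-overlapping intervals of this length fill at least half of $[0,1]$. Since $E_\theta\|y_\theta\|^2=2$, Fubini's theorem gives
\[
2=\int_0^1E\|y_{(\mu,\sigma)}(\mu+\sigma\eps)\|^2d\mu
\ge\frac{c_1}2E\big[\eps^4;\,1/\sigma_1\le|\eps|\le1/\sigma\big].
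\]
Letting $\sigma\to0$ yields $E\eps^4<\infty$, a contradiction.
\end{proof}

\section{Change point problem}\label{cp}

Let $\Theta\subset\BH$ be open and let $\psi:\BR\to\BR^m$ be admissible on $\Theta$. The observations $X_1,\ldots,X_n$ are independent. Under $H_0$ they have a common law $P_\theta$, and $\cT_n\to^d\sup_u\|B^\circ(u)\|^2$, where $B^\circ$ is an $m$-dimensional Brownian bridge. Under $H_1$ the first $k=[nu_*]$ observations have law $P_{\theta_0}$ and the others have law $P_{\theta_1}$. Here $u_*\in(0,1)$ is fixed, while $\theta_0,\theta_1\in\Theta$ may depend on $n$.

\begin{definition}
A sequence of alternatives is detectable if $n\rho(\theta_0,\theta_1)^2\to\infty$. An admissible $\psi$ is universal on $\Theta$ if $\cT_n\to\infty$ in probability for every $u_*$ and every detectable sequence.
\end{definition}

The Hellinger distance is of order $\rho_1$. So a sequence is detectable exactly when some test separates it from $P_{\theta_0}^{\otimes n}$ with both error probabilities tending to zero.

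\subsection{Asymptotic properties under the alternative}

Two lemmas are needed before the main result. They give a necessary and a sufficient condition for universality.

\begin{lemma}\label{nec}
Fix $u_*\in(0,1)$. If $e$ is not one-to-one on $\Theta$, then $\cT_n=O_P(1)$ under some fixed alternative. If $\inf_\Theta\eff_\psi=0$, then $\cT_n$ converges to its null limit law under some detectable sequence.
\end{lemma}
\begin{proof}
Let $e(\theta_0)=e(\theta_1)$ with $\theta_0\ne\theta_1$. Then $\widehat\Sigma_n\to u_*\Sigma(\theta_0)+(1-u_*)\Sigma(\theta_1)$ in probability, and $\sqrt n\sup_u\|\BZ_n(u)\|=O_P(1)$ by Kolmogorov's inequality. This proves the first claim.

For the second, fix $\theta_0=\theta$ and let $\theta_1=\theta+\sigma h/\sqrt n$, so that $n\rho^2\to\|h\|^2$. Donsker's theorem, local asymptotic normality and Le Cam's third lemma (see \cite{vdV}) give
\[
\cT_n\to^d\sup_u\big\|B^\circ(u)-(\min(u,u_*)-uu_*)\Sigma(\theta)^{-1/2}A(\theta)h\big\|^2 .
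\]
By assumption there are $\theta^j$ and $h_j$ with $\|h_j\|\to\infty$ and $\Sigma(\theta^j)^{-1/2}A(\theta^j)h_j\to0$. Let $j=j(n)$ tend to infinity sufficiently slowly.
\end{proof}

\begin{lemma}\label{suf}
Suppose that there are $C$ and $r\in(1,2]$ with the following property. For all distinct $\theta,\theta'\in\Theta$, some $g=v^\top\psi+b$ has $\Delta=|E_\theta g-E_{\theta'}g|>0$ and satisfies one of
\begin{align}
\sd_\theta g+\sd_{\theta'}g&\le C\Delta/\rho_1(\theta,\theta'),\label{S1}\\
E_\theta|g-E_\theta g|^r+E_{\theta'}|g-E_{\theta'}g|^r&\le C\Delta^r.\label{S2}
\end{align}
Then $\psi$ is universal on $\Theta$.
\end{lemma}
\begin{proof}
Take the function $g$ that belongs to $\theta_0,\theta_1$. Let $D$ be the difference of its sample means before and after the change, let $Q=\sum_i(g(X_i)-Eg(X_i))^2$, and let $w=k(n-k)/n^2$. Then $v^\top\BZ_n(u_*)=wD$ and $v^\top\widehat\Sigma_nv\le Q/n+wD^2$. By the Cauchy--Schwarz inequality,
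\[
\frac1{\cT_n}\le\frac{Q}{n^2w^2D^2}+\frac1{nw}.
\]
Under \eqref{S1} we have $\Var D+EQ/n^2\le C\Delta^2/(n\rho_1^2)$. For \eqref{S2} we use the inequality $E|\sum Y_i|^r\le2\sum E|Y_i|^r$ for independent centred variables \cite{BE}. It gives $E|D-ED|^r+E(Q/n^2)^{r/2}\le Cn^{1-r}\Delta^r$. In both cases $|D|/\Delta\to1$ and $Q/(n\Delta)^2\to0$ in probability.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be as in Section \ref{not}, and let the open set $\Theta$ contain a rectangle $(a,b)\times(0,\sigma_0)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some pair $\psi$ is universal on $\Theta$.
\item[(ii)] Some admissible pair has $e$ one-to-one on $\Theta$ and $\inf_\Theta\eff_\psi>0$.
\item[(iii)] $E\eps^4<\infty$.
\end{enumerate}
In that case $(x,x^2)^\top$ is universal.
\end{theorem}
\begin{proof}
Lemma \ref{nec} shows that (i) implies (ii), and Theorem \ref{rigid} shows that (ii) implies (iii). Assume (iii) and take $\psi=(x,x^2)^\top$. Let $\sigma'\le\sigma$, and let $\alpha,\alpha'$ be the means of $P_\theta,P_{\theta'}$. By \eqref{rho},
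\[
\rho_1\le C(|\alpha-\alpha'|+\sigma-\sigma')/\sigma .
\]
If $|\alpha-\alpha'|\ge\sigma-\sigma'$, then $g=x$ satisfies \eqref{S1}. Otherwise take $g=(x-(\alpha+\alpha')/2)^2$. Then $\Delta=(\sigma^2-\sigma'^2)\Var\eps$ and both standard deviations are at most $C\sigma^2$, so \eqref{S1} holds again.
\end{proof}

\subsection{Estimation of the change point}

The next lemma shows that a universal $\psi$ also locates every detectable change.

\begin{lemma}\label{tent}
Let $t_j=\min\{j/k,(n-j)/(n-k)\}$. Under any sequence of alternatives,
\[
\max_j\big|\cT_n(j/n)^{1/2}-t_j\cT_n(u_*)^{1/2}\big|=O_P(1).
\]
In particular, if $\cT_n\to\infty$ in probability, then $\hat u_n\to u_*$ in probability.
\end{lemma}
\begin{proof}
Subtract from each $\psi(X_i)$ the sample mean of its own segment, and multiply by $(n\widehat\Sigma_n)^{-1/2}$. The resulting vectors have total squared norm at most $m$. Their partial sums $R_j$ satisfy
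\[
\sqrt n\,\widehat\Sigma_n^{-1/2}\big(\BZ_n(j/n)-t_j\BZ_n(u_*)\big)=R_j .
\]
Given the unordered values in each segment, their order is uniform. So $E\|R_j\|^2\le m$, and $R_j/(k-j)$ is a martingale for $j<k$. Doob's inequality gives $E\max_{j\le k/2}\|R_j\|^2\le16m$. The second half of the segment follows by time reversal, and the other segment is treated in the same way.
\end{proof}

\section{Example: the Student family}\label{ex}

Let $f(z)$ be proportional to $(1+z^2)^{-(\nu+1)/2}$, where $\nu>0$ is known, and let $\Theta=(-1,1)\times(0,1)$. Let $m(\nu)$ be the least $m$ for which some $\psi:\BR\to\BR^m$ is universal on $\Theta$. In the constructions we need not check that $\Sigma$ is invertible, because $f>0$ and redundant components can be dropped. The characteristic function of $\eps$ is
\[
\varphi_\nu(\xi)=c_\nu|\xi|^{\nu/2}K_{\nu/2}(|\xi|),
\]
where $K_a$ is the modified Bessel function. It is positive and decreasing on $[0,\infty)$. The other properties used below follow from $(\xi^aK_a)'=-\xi^aK_{a-1}$ and the usual asymptotics of $K_a$.

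\subsection{Three moment functions}

We keep the function $x$ for the location and replace $x^2$ by a complex function that is curved at every scale. Its second derivative is a Riesz product, in the spirit of the corrugations of Nash \cite{Nash}.

\begin{lemma}\label{three}
If $\nu>2$, there is a periodic $C^1$ function $W:\BR\to\mathbb C$ such that $(x,\operatorname{Re}W,\operatorname{Im}W)^\top$ satisfies \eqref{S1} on $\Theta$. Hence $m(\nu)\le3$.
\end{lemma}
\begin{proof}
Let $\eps^*$ have the Student density with $\nu-2$ in place of $\nu$, and put $\chi=\varphi_{\nu-2}$. Then $\varphi_\nu'(\xi)=-c_0\xi\chi(\xi)$ with $c_0>0$, and $|\xi^r\chi^{(r)}(\xi)|\le C\rme^{-|\xi|/2}$ for $\xi\ne0$ and $r=0,1,2$. So every trigonometric polynomial $F$ satisfies
\begin{equation}\label{heat}
E_{(\mu,\sigma)}F-E_{(\mu,\sigma')}F=c_0\int_{\sigma'}^\sigma t\,EF''(\mu+t\eps^*)\,dt .
\end{equation}

Fix $\eta\in(0,1/2)$ with $2+2\eta<\nu$. We choose a large constant $L$, and then a large integer $N$ with $N^\eta\ge2L$. Until Step 3, constants do not depend on $L$ or $N$. Put $\Lambda=N/L$ and
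\[
G(y)=1+\Lambda(\cos2y+i\sin y),\qquad U_j(x)=\rme^{ix}\prod_{l=1}^jG(N^lx).
\]
Since $7/16\le|\cos2y+i\sin y|^2\le2$, we have $\Lambda/2\le|G|\le2\Lambda$ and $|G'/G|\le6$. The frequencies of $U_j$ are at most $3N^j$ in absolute value. Let $W_0=-\rme^{ix}$. For $j\ge1$ let $W_j$ be the trigonometric polynomial with mean zero and $W_j''=U_j-U_{j-1}$. Put $W=\sum_{j\ge0}W_j$.

\emph{Step 1: local estimates.} With $d=N^j|x-\mu|$ we have
\begin{equation}\label{slow}
|U_j(x)/U_j(\mu)-1|\le Cd^{\eta}.
\end{equation}
Indeed, the factors $G(N^lx)$ with $N^l|x-\mu|\le1$ together change the logarithm by at most $12\min(d,1)$. Other such factors occur only if $d>1$. There are at most $1+\log_Nd$ of them, and each contributes a ratio of modulus at most $4\le N^\eta$.

Let $h\in C^2[-4,4]$, and multiply the coefficient of each frequency $\omega$ of $U_j$ by $h(\omega/N^j)$. The value at $\mu$ of the new polynomial is at most $C\|h\|_{C^2}|U_j(\mu)|$ in modulus. This follows from \eqref{slow}, because on $[-3,3]$ the function $h$ is the Fourier transform of a kernel bounded by $C\|h\|_{C^2}(1+y^2)^{-1}$.

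For $j\ge1$, $W_j''$ is the sum of four terms $\pm\frac\Lambda2\rme^{ibN^jx}U_{j-1}(x)$, with $b=\pm1,\pm2$. Put $\xi=N^jt$ and $y=N^j\mu$. Apply the preceding bound to $U_{j-1}$, with $h(s)$ equal in turn to $(b+s/N)^{-2}$, $(b+s/N)^{-1}$, $\chi(\xi(b+s/N))$ and $\chi(\xi(b+s/N))-\chi(\xi b)$. The last function has $C^2$ norm at most $C/N$. We obtain
\begin{gather}
N^{2j}|W_j(\mu)|+N^j|W_j'(\mu)|\le C|U_j(\mu)|,\label{E1}\\
|EW_j''(\mu+t\eps^*)|\le C|U_j(\mu)|\,\rme^{-N^jt/4},\label{E2}\\
\frac{EW_j''(\mu+t\eps^*)}{U_{j-1}(\mu)}=\Lambda\chi(2\xi)\cos2y+i\Lambda\chi(\xi)\sin y+O(1/L).\label{E3}
\end{gather}
As $|U_j|\le(2N/L)^j$, \eqref{E1} shows that the series for $W$ converges in $C^1$.

\emph{Step 2: a change of scale moves the mean.} Let $\sigma'<\sigma\le N^{-1/4}$. Choose $j\ge1$ such that $\xi_*=N^j\sigma$ lies in $(N^{-1/4},N^{3/4}]$, and put
\[
\tau=1-\sigma'/\sigma,\qquad a=N^{-2j}|U_{j-1}(\mu)|.
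\]
For $t\le\sigma$, \eqref{slow} and $E|\eps^*|^\eta<\infty$ give
\[
EU_{j-1}(\mu+t\eps^*)=U_{j-1}(\mu)\big(1+O(N^{-\eta/4})\big).
\]
Consider the real linear functional $\Phi(\zeta)=\operatorname{Re}\zeta+2\operatorname{sgn}(\sin y)\operatorname{Im}\zeta$, which does not depend on $t$. Since $\chi(\xi)\ge\chi(2\xi)$ and $\cos2y+2|\sin y|\ge1$, \eqref{E3} gives
\[
\Phi\Big(\frac{EU_j(\mu+t\eps^*)}{U_{j-1}(\mu)}\Big)\ge\frac12+\Lambda\chi(2\xi_*)\ge\frac1{2\xi_*^2}.
\]
The last inequality is clear for $\xi_*\ge1$. For $\xi_*<1$ it holds because $\Lambda\chi(2)\ge N^{1/2}$ for large $N$. Since $|\Phi(\zeta)|\le3|\zeta|$, it follows that
\[
\Big|\int_{\sigma'}^\sigma t\,EU_j(\mu+t\eps^*)\,dt\Big|\ge\frac{\tau a}{12}.
\]
Treating $\tau\ge1/2$ and $\tau<1/2$ separately, we see that $\int_{\sigma'}^\sigma t\rme^{-N^lt/4}dt\le C\tau N^{-2l}$. By \eqref{E2}, the terms $W_l$ with $l>j$ therefore contribute to \eqref{heat} at most
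\[
C\tau\sum_{l>j}N^{-2l}|U_l(\mu)|\le C\tau a/L^2 .
\]
For large $L$ we conclude that
\begin{equation}\label{vert}
|E_{(\mu,\sigma)}W-E_{(\mu,\sigma')}W|\ge c\tau a .
\end{equation}

\emph{Step 3: the variance.} Constants may now depend on $L$ and $N$. Let $b_l=N^{-l}|U_l(\mu)|$, so that $1/(2L)\le b_{l+1}/b_l\le1/2$. Let $N^{-l-1}<|x-\mu|\le N^{-l}$ with $l\ge0$. Use \eqref{slow} for $(W_0+\cdots+W_l)''=U_l$, and \eqref{E1} at $x$ and $\mu$ for the later terms. This gives $|W'(x)-W'(\mu)|\le Cb_l$. The same holds with $l=0$ if $|x-\mu|>1$. Now $b_l\le b_j\max(1,N^{\eta(j-l)})$ and $b_j\le Ca/\sigma$. So the function $\widetilde W(x)=W(x)-W(\mu)-W'(\mu)(x-\mu)$ satisfies
\begin{equation}\label{lip}
|\widetilde W'(x)|\le\frac{Ca}\sigma\Big(1+\frac{|x-\mu|}\sigma\Big)^{\eta}.
\end{equation}

Let $\theta\ne\theta'$ with $\sigma'\le\sigma\le N^{-1/4}$, and let $\kappa$ be a small constant. If $|\mu-\mu'|\ge\kappa(\sigma-\sigma')$, then $g=x$ satisfies \eqref{S1}. Otherwise, by \eqref{lip}, replacing $(\mu,\sigma')$ by $(\mu',\sigma')$ changes the mean of $\widetilde W$ by at most $C\kappa\tau a$. Since $E\eps=0$, \eqref{vert} also holds for $\widetilde W$. Hence $|E_\theta\widetilde W-E_{\theta'}\widetilde W|\ge c\tau a$. By \eqref{lip} and $2+2\eta<\nu$, the second moment of $\widetilde W$ is at most $Ca^2$ under both laws. As $\rho_1\le C\tau$, the real or the imaginary part of $\widetilde W$ satisfies \eqref{S1}. Replacing $W(x)$ by $W(N^{-1/4}x)$ covers all $\sigma<1$.
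\end{proof}

\subsection{Heavier tails}

The lower bound rests on a pigeonhole argument. Since $\psi$ may be unbounded, we first need a centring that works for any law.

\begin{lemma}\label{centre}
There are $p,C,k_0>0$, depending only on $m$, with the following property. Let $Y_1,\ldots,Y_k$ be i.i.d.\ integrable vectors in $\BR^m$, with $k\ge k_0$. Put $S=\sum Y_i$ and $Q=\sum(Y_i-S/k)(Y_i-S/k)^\top$. Then there is a non-random vector $s$ with
\[
\|s\|\le CkE\|Y_1\|,\qquad P\big((S-s)(S-s)^\top\preceq CQ\big)\ge p .
\]
\end{lemma}
\begin{proof}
Add an independent sample of size $k$, with sum $S'$, and condition on the unordered pooled sample. The first sample is then a uniform $k$-subset $\mathcal A$. The event $(S-S')(S-S')^\top\preceq CQ$ is affine invariant. Working in the affine hull, we may therefore assume that the $2k$ vectors satisfy $\sum Y_i=0$ and $\sum Y_iY_i^\top=I$.

At most $72m^2$ of them have $\|Y_i\|^2>1/(72m)$. Put $8p=3^{-72m^2}$. For large $k$, all these vectors lie in $\mathcal A$ with probability at least $8p$. Given this, $M=\sum_{\mathcal A}Y_iY_i^\top$ has mean $\succeq I/3$. The total variance of its entries is at most the sum of $\|Y_i\|^4$ over the remaining vectors, hence at most $1/72$. So $M\succeq I/6$ with unconditional probability at least $4p$.

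Also $E\|S\|^2\le m$, so $\|S\|^2\le m/(2p)$ except with probability $2p$. When both events occur and $k$ is large, $Q=M-SS^\top/k\succeq I/7$. Since $S-S'=2S$, the invariant event has probability at least $2p$.

In the original coordinates, $\|S'\|\le kE\|Y_1\|/p$ except with probability $p$. By Fubini's theorem some value $s$ of $S'$ has both required properties.
\end{proof}

\begin{lemma}\label{lower}
For every $\nu>0$ it holds that $m(\nu)>1/\nu$.
\end{lemma}
\begin{proof}
Let $\psi$ be admissible with $m\le1/\nu$. Take $u_*=1/2$ and $n=2k$. The support of the law of $\psi$ contains $m+1$ affinely independent points. So there are bounded sets $I_0,\ldots,I_m$ of positive measure such that $Q\succeq cI$ for the values of $\psi$ on any sample that meets all of them. Since
\[
p_\theta(x)=c\,\sigma^\nu\big(\sigma^2+(x-\mu)^2\big)^{-(\nu+1)/2},
\]
we have $P_\theta(I_i)\ge c\sigma^\nu$ on $\Theta$. Put $\sigma=(\lambda/k)^m$, so that $k\sigma^\nu\ge\lambda$ for $k>\lambda$. Fix $\lambda$ so large that a sample of size $k$ has $Q\succeq cI$ with probability at least $1-p/2$.

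Uniformly in $\sigma<1$ we have $\int_{-1}^1p_{(\mu,\sigma)}\,d\mu\le Cp_{(0,1/2)}$. Hence $E_{(\mu,\sigma)}\|\psi\|\le C$ on a set of $\mu$ of measure at least $1$. This set contains at least $1/(2\sigma)$ points at mutual distance at least $\sigma$. Their centres $s$, given by Lemma \ref{centre}, have norm at most $Ck$. So two of the centres are within $Ck\sigma^{1/m}=C\lambda$ of each other. Take the corresponding parameters as $\theta_0$ and $\theta_1$. Then $\rho(\theta_0,\theta_1)\ge c$, and the sequence is detectable.

Let $S_0,Q_0$ and $S_1,Q_1$ refer to the two halves of the sample. With probability at least $p^2/4$, both halves satisfy $Q_i\succeq cI$ and the event of Lemma \ref{centre}. In that case
\[
(S_0-S_1)(S_0-S_1)^\top\preceq C(Q_0+Q_1)\preceq Cn\widehat\Sigma_n .
\]
Since $\BZ_n(1/2)=(S_0-S_1)/(2n)$, this gives $\cT_n(1/2)\le C$. By Lemma \ref{tent}, $\cT_n$ does not tend to infinity in probability.
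\end{proof}

For the upper bound we use a theorem of Assouad \cite[Proposition 4.4]{Assouad}. If $d$ is an integer and $1/d<t<1$, there is a map $\Gamma:[-2,2]\to\BR^d$ with $\|\Gamma(x)-\Gamma(y)\|\asymp|x-y|^t$. We also use two interleaved lacunary series, a device found in Ramey and Ullrich \cite{RU}.

\begin{lemma}\label{upper}
For $\nu\le2$ it holds that $m(\nu)\le[1/\nu]+5$.
\end{lemma}
\begin{proof}
Let $d=[1/\nu]+1$. If $\nu>1$, take $t=1$ and $\Gamma(x)=x$. Otherwise take $t\in(1/d,\nu)$ and Assouad's map, extended continuously by constants. Choose $r\in(1,2]$ with $rt<\nu$. Then $E_\theta\|\Gamma-\Gamma(\mu)\|^r\le C\sigma^{rt}$. Let $\sigma'\le\sigma$. It follows that there is $K\ge1$ such that a projection of $\Gamma$ satisfies \eqref{S2} whenever $|\mu-\mu'|>K\sigma$.

It remains to treat $|\mu-\mu'|\le K\sigma$ with four more real functions. Let $\alpha=\min(\nu,1)$ and $s=\alpha/8$. For a large $M$ define
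\[
F_b(x)=\sum_{j\equiv b\ ({\rm mod}\ 2)}M^{-sj}\big(\rme^{iM^jx}-1\big),\qquad b=0,1,
\]
where $j$ runs over positive and negative integers and zero. We have $|F_b(x)-F_b(y)|\le C_M|x-y|^s$. So the standard deviation of $F_b$ is at most $C_M\sigma^s$ under both laws. By Lemma \ref{suf} it suffices to show that, for one value of $b$,
\begin{equation}\label{goal}
|E_\theta F_b-E_{\theta'}F_b|\ge c_M\sigma^s\rho_1(\theta,\theta').
\end{equation}
Constants without the index $M$ will not depend on $M$.

Write $\varphi=\varphi_\nu$ and $q(x)=-x\varphi'(x)$. On $(0,2]$ the function $q$ is of exact order $x^\nu$ if $\nu<2$, and $x^2\log(4/x)$ if $\nu=2$. So on this interval $q(x)\ge cx^2$, and $q(\lambda x)\le C\lambda^\alpha q(x)$ for $\lambda\le1$. For all $x>0$ we have $1-\varphi(x)\le Cx^\alpha$ and $\varphi(x)+q(x)\le Cx^{-2}$.

Let $j$ be the largest integer for which $\xi'=M^j\sigma'\le1/K$ and $\xi=M^j\sigma\le2M/K$. Then $\xi>2/K$ or $\xi'>1/(KM)$. Put $\beta=M^j(\mu-\mu')$, so that $|\beta|\le K\xi$, and
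\[
D(\lambda)=|\varphi(\lambda\xi)\rme^{i\lambda\beta}-\varphi(\lambda\xi')|
\le\int_{\xi'}^\xi q(\lambda x)\frac{dx}x+\lambda|\beta|\varphi(\lambda\xi).
\]
For $b\equiv j$, the left side of \eqref{goal} is at least
\begin{equation}\label{dom}
M^{-sj}\Big(D(1)-\sum_{l\ne0}M^{-2sl}D(M^{2l})\Big),
\end{equation}
and $M^{-sj}\ge c_M\sigma^s$.

Suppose that $\xi>2/K$. Then $D(1)\ge\varphi(1/K)-\varphi(2/K)>0$. For $l\ge1$ we have $D(M^{2l})\le2$ and $D(M^{-2l})\le CM^{-\alpha l}$. So the sum in \eqref{dom} is at most $CM^{-2s}$, and \eqref{goal} follows for large $M$.

Suppose instead that $1/(KM)<\xi'\le\xi\le2/K$. Then $|\beta|\le2$. Put $H=\int_{\xi'}^\xi q(x)\,dx/x+|\beta|$. The identity
\[
D(1)^2=(\varphi(\xi')-\varphi(\xi))^2+4\varphi(\xi)\varphi(\xi')\sin^2(\beta/2)
\]
gives $D(1)\ge cH$. For $\lambda<1$ we have $D(\lambda)\le C\lambda^\alpha H$. For $\lambda\ge M^2$ and $\xi'\le x\le\xi$ we have $q(\lambda x)\le CM^{-4}x^{-2}\le Cq(x)$ and $\lambda\varphi(\lambda\xi)\le C$, so $D(\lambda)\le CH$. The sum in \eqref{dom} is therefore at most $CM^{-2s}H$. Since $H\ge c_M\rho_1$ by \eqref{rho}, \eqref{goal} follows again for large $M$.
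\end{proof}

\begin{theorem}\label{student}
In the Student family on $\Theta=(-1,1)\times(0,1)$, it holds that $m(\nu)=2$ for $\nu>4$ and $m(\nu)=3$ for $2<\nu\le4$. For $0<\nu\le2$,
\[
\max\{3,[1/\nu]+1\}\le m(\nu)\le[1/\nu]+5 .
\]
\end{theorem}
\begin{proof}
A single function has $\eff_\psi=0$, so $m(\nu)\ge2$ by Lemma \ref{nec}. The fourth moment is finite exactly when $\nu>4$. The claims now follow from Theorem \ref{main} and Lemmas \ref{three}, \ref{lower} and \ref{upper}.
\end{proof}

The exact value of $m(\nu)$ for $\nu\le2$ is left open. For the Cauchy family it lies between $3$ and $6$. The constructions serve to show how sharp the lower bounds are, and their constants have not been optimized for practical use.

\end{document}
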